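# ON THE GLOBAL EXISTENCE OF CAUCHY TRAJECTORIES IN SEMIDEFINITE PROGRAMMING: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

We consider a semidefinite program with a smooth convex objective, a strictly feasible point and a nonempty compact solution set. López and Ramírez proved that the Cauchy trajectories associated with a spectrally defined Legendre function exist for all time, have finite energy, and decrease the objective to its optimal value. We give a short proof of this theorem, in which global existence and convergence of the values follow from the same inequality. The method also bounds the primal-dual central path. A $2\times2$ example shows that analyticity of the objective and of the barrier does not make this path converge, contrary to another statement of those authors. Convergence is recovered under an additional definability assumption.

Keywords: semidefinite programming, Cauchy trajectories, Legendre functions, central paths

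Classification: 90C22, 90C25, 34A12

## 1. INTRODUCTION

Interior methods for semidefinite programming (SDP) keep their iterates positive definite by means of a convex function $\Psi$ whose gradient blows up at the boundary of the cone. Adding a small multiple of $\Psi$ to the objective $f$ produces the central path. Using the Hessian of $\Psi$ as a Riemannian metric produces steepest descent curves $Z(t)$, called Cauchy trajectories. This metric need not be complete, so one has to prove that a trajectory does not reach the boundary in finite time. For convex SDP, this was done by López and Ramírez [10, Theorem 4.2], who also obtained the convergence of $f(Z(t))$ to the optimal value. Their theorem is the subject of this note.

The proof in [10] adapts that of Alvarez, Bolte and Brahic [1, Sections 4.1 and 4.2], which is written for general open convex domains. It supposes that the trajectory accumulates at the boundary in finite time and extracts a limit of normalized gradients of $\Psi$. One lemma places this limit in a normal cone, and a second shows that its projection onto the constraint subspace is nonzero. Integrating the equation against that projection gives a contradiction. The convergence of the values is then proved separately, with a Bregman distance. Ding and Toh [6] refer to the same existence argument for a nonsmooth extension.

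Other existence proofs use different hypotheses. Attouch et al. [2] work in dual variables with a strongly convex kernel, and Berthier and Pillaud-Vivien [4] do so with a quadratic objective. Vega et al. [15] treat kernels that are finite on the whole space, assuming that the Bregman distance to a minimizer is coercive.

Our aim is to show that the separate boundary analysis is unnecessary. For each strictly feasible $Y$, the computation that proves the convergence of the values already gives constants $\varepsilon>0$ and $C$ such that

$$\varepsilon\|\nabla\Psi(Z(t))\|+t\,[f(Z(t))-f(Y)]\le C. \tag{1}$$

The first term keeps the trajectory away from the boundary on bounded time intervals, and the second identifies the limit of the values. No limit points, normalized gradients, normal cones or projections are needed.

The two ingredients of (1) are known. One is the formula for the derivative of a Bregman distance along the flow, taken from [1]. The other is the classical device of testing a convexity inequality on a whole ball around an interior point, familiar from the theory of monotone operators [5]. Here it is a quantitative form of the blow-up of Bregman distances at the boundary, proved by Bauschke and Borwein [3, Section 3]. Our contribution is to combine the two so that one estimate proves both assertions.

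The same device shortens the proof that the primal-dual central path is bounded [10, Propositions 3.1 and 3.3]. Its convergence for analytic data is stated in [10, Theorem 3.5], with the proof omitted. That statement is false as it stands, and we give a counterexample with an analytic spectral barrier. Nonconvergent central paths for planar Legendre functions of class $C^k$ were constructed earlier by Bolte and Pauwels [16]. We then prove a corrected statement by the o-minimality argument of Graña Drummond and Peterzil [8].

Section 2 fixes the setting and proves two elementary inequalities. Section 3 deals with central paths. Section 4, which does not use Section 3, contains the proof of the main theorem and an example.

## 2. PRELIMINARIES

### 2.1. Notation

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{trace}(XY)$ and associated norm $\|\cdot\|$. The positive semidefinite and positive definite cones are $\mathcal S^n_+$ and $\mathcal S^n_{++}$, with orders $\succeq$ and $\succ$. The eigenvalues of $X$ are $\lambda_i(X)$, and the smallest is $\lambda_{\min}(X)$.

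### 2.2. The problem and standing assumptions

Let $f:\mathcal S^n\to\mathbb R$ be convex and of class $C^2$, let $b\in\mathbb R^m$, and let $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ with $A_i\in\mathcal S^n$. We study

$$(P)\qquad \min\{f(X):X\in\mathcal F_P\},\qquad \mathcal F_P=\{X\succeq0:\mathcal AX=b\}.$$

The assumptions of [10] are in force throughout:

(A1) The solution set $S(P)$ is nonempty and compact.

(A2) The set $\mathcal F_P^0=\mathcal F_P\cap\mathcal S^n_{++}$ is nonempty.

(A3) $A_1,\dots,A_m$ are linearly independent.

The optimal value is denoted by $f^*$. If $X\in\mathcal F_P$ and $Y\in\mathcal F_P^0$, then $X+s(Y-X)\in\mathcal F_P^0$ for $0<s\le1$. Hence $\mathcal F_P^0$ is dense in $\mathcal F_P$. We recall a standard consequence of (A1).

**Lemma 2.1.** There are $\alpha>0$ and $\beta\in\mathbb R$ such that $f(X)\ge\alpha\|X\|-\beta$ on $\mathcal F_P$.

*Proof.* Take $X^*\in S(P)$ and an open ball with center $X^*$ and radius $R$ that contains $S(P)$. By compactness, there is $\delta>0$ such that $f\ge f^*+\delta$ at every feasible point of its boundary. Convexity along segments from $X^*$ gives $f(X)\ge f^*+\delta(\|X-X^*\|/R-1)$ on $\mathcal F_P$. □

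### 2.3. Penalty and barrier functions and their tangent planes

Let $\mathcal L$ be the class of closed convex functions $\upsilon:\mathbb R\to\mathbb R\cup\{+\infty\}$ such that

$$(0,\infty)\subset\operatorname{dom}\upsilon\subset[0,\infty),\quad \upsilon\in C^3(0,\infty),\quad \upsilon''>0,\quad \lim_{s\to0^+}\upsilon'(s)=-\infty .$$

The results of [10] are stated for a subclass $\overline{\mathcal L}$. It requires $\upsilon$ to be nonincreasing with $\upsilon'(+\infty)=0$ if $\upsilon(0)=+\infty$, and to have bounded sublevel sets otherwise.

Fix $\upsilon\in\mathcal L$ and put $\Psi(X)=\sum_i\upsilon(\lambda_i(X))$. We use the standard calculus of spectral functions, on which the definition of the trajectories rests [9, 12, 13]. Since $\upsilon\in C^3(0,\infty)$, the function $\Psi$ is $C^3$ on $\mathcal S^n_{++}$. At $X=\sum_i\lambda_ie_ie_i^\top\succ0$, with the $e_i$ orthonormal,

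$$\nabla\Psi(X)=\sum_i\upsilon'(\lambda_i)e_ie_i^\top,\qquad \langle\nabla^2\Psi(X)V,V\rangle=\sum_{i,j}\frac{\upsilon'(\lambda_i)-\upsilon'(\lambda_j)}{\lambda_i-\lambda_j}(e_i^\top Ve_j)^2,$$

where the quotient means $\upsilon''(\lambda_i)$ if $\lambda_i=\lambda_j$. All the quotients are positive, so $\nabla^2\Psi$ is positive definite and $\Psi$ is strictly convex on $\mathcal S^n_{++}$. The gradient formula gives

$$-\upsilon'(\lambda_{\min}(X))\le\|\nabla\Psi(X)\|. \tag{2}$$

Since $\upsilon'(0^+)=-\infty$, an upper bound on $\|\nabla\Psi(X)\|$ yields a positive lower bound on $\lambda_{\min}(X)$.

For $X\succ0$, we denote the tangent plane of $\Psi$ at $X$ by

$$\ell_X(Y)=\Psi(X)+\langle\nabla\Psi(X),Y-X\rangle .$$

The Bregman distance mentioned in the introduction is $\Psi(Y)-\ell_X(Y)$.

**Lemma 2.2.** For every $Y\succ0$ there are $\varepsilon>0$ and $M\in\mathbb R$ such that

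$$\ell_X(Y)+\varepsilon\|\nabla\Psi(X)\|\le M\qquad\text{for all }X\succ0 .$$

*Proof.* Let $B\subset\mathcal S^n_{++}$ be a closed ball with center $Y$ and radius $\varepsilon>0$, and let $M=\max_B\Psi$. The left-hand side equals $\max_B\ell_X$, and $\ell_X\le\Psi$ on $B$ by convexity. □

## 3. CENTRAL PATHS

### 3.1. Boundedness of the primal-dual central path

In this section only, we also assume that

$$\lim_{s\to+\infty}\upsilon'(s)\ge0, \tag{3}$$

which holds for every $\upsilon\in\overline{\mathcal L}$. The dual problem $(D)$, with solution set $S(D)$, is to maximize

$$p(S,y)=b^\top y+\inf_{X\in\mathcal S^n}\{f(X)-\langle X,S+\mathcal A^*y\rangle\}$$

over $S\succeq0$ and $y\in\mathbb R^m$. For $\mu>0$, let $X(\mu)$ minimize $F_\mu=f+\mu\Psi$ on $\mathcal F_P$, and define $S(\mu)$ and $y(\mu)$ by

$$S(\mu)=-\mu\nabla\Psi(X(\mu)),\qquad \mathcal A^*y(\mu)+S(\mu)=\nabla f(X(\mu)). \tag{4}$$

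The curve $(X(\mu),S(\mu),y(\mu))$ is the *primal-dual central path*.

**Proposition 3.1.** Let $\upsilon\in\mathcal L$ satisfy (3). Then the primal-dual central path is well defined, with $X(\mu)\in\mathcal F_P^0$. It is bounded on each interval $(0,\bar\mu]$, and its limit points as $\mu\to0$ lie in $S(P)\times S(D)$.

*Proof.* Let $0<\mu\le\bar\mu$ and $\eta=\alpha/(2\sqrt n\,\bar\mu)$. By (3), some tangent line of $\upsilon$ has slope at least $-\eta$. Thus $\upsilon(s)\ge-\eta s-c$ on $[0,\infty)$ for some $c\ge0$, and Lemma 2.1 gives

$$F_\mu(X)\ge\tfrac{\alpha}{2}\|X\|-\beta-n\bar\mu c\qquad\text{on }\mathcal F_P. \tag{5}$$

Being closed and convex, $\upsilon$ is continuous from $[0,\infty)$ to $(-\infty,+\infty]$. Hence $\Psi$ is continuous in the same sense on $\mathcal S^n_+$, and therefore convex there. By (5), $F_\mu$ has a minimizer $X$ on $\mathcal F_P$.

Fix $Y\in\mathcal F_P^0$, and put $X_s=X+s(Y-X)$. The convex function $s\mapsto F_\mu(X_s)$ on $[0,1]$ is minimal at $0$, so it is nondecreasing. Using this, then the convexity of $f$, and then Lemma 2.2, we get for $0<s<1$

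$$F_\mu(X)\le F_\mu(X_s)+\langle\nabla F_\mu(X_s),Y-X_s\rangle\le f(Y)+\mu\ell_{X_s}(Y)\le f(Y)+\mu M-\varepsilon\mu\|\nabla\Psi(X_s)\|.$$

By (2), $\lambda_{\min}(X_s)$ stays away from zero, so $X\succ0$. Strict convexity makes $X$ unique. Moreover $\nabla F_\mu(X)\in(\operatorname{Ker}\mathcal A)^\perp=\operatorname{Im}\mathcal A^*$, so (4) and (A3) determine $y(\mu)$. Letting $s\to0$ above yields

$$\varepsilon\|S(\mu)\|+F_\mu(X(\mu))\le f(Y)+\mu M .$$

Together with (5), this bounds $X(\mu)$ and $S(\mu)$, and hence $y(\mu)$.

Let $(\bar X,\bar S,\bar y)$ be a limit point as $\mu\to0$. For $W\succ0$, the monotonicity of $\nabla\Psi$ gives

$$\langle S(\mu),W-X(\mu)\rangle\ge-\mu\langle\nabla\Psi(W),W-X(\mu)\rangle .$$

Hence $\langle\bar S,W-\bar X\rangle\ge0$ for all $W\succeq0$, that is, $\bar S\succeq0$ and $\langle\bar S,\bar X\rangle=0$. Since $\bar X\in\mathcal F_P$ and $\mathcal A^*\bar y+\bar S=\nabla f(\bar X)$, it follows that $p(\bar S,\bar y)=f(\bar X)$. Weak duality concludes the proof. □

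### 3.2. Convergence of the primal-dual central path

Theorem 3.5 of [10] asserts that the path converges whenever $f$ and $\upsilon\in\overline{\mathcal L}$ are analytic. As $\upsilon'(0^+)=-\infty$, analyticity of $\upsilon$ can only be meant on $(0,\infty)$. This is not sufficient.

**Example 3.2.** Let $\upsilon(s)=-2\log s+\cos(\log s)$ for $s>0$, and $\upsilon(s)=+\infty$ otherwise. Then

$$\upsilon'(s)=-\frac{2+\sin\log s}{s},\qquad \upsilon''(s)=\frac{2+\sin\log s-\cos\log s}{s^2}>0,$$

so $\upsilon$ belongs to $\overline{\mathcal L}$ and is analytic on $(0,\infty)$. For $n=2$, minimize $f(X)=X_{11}$ subject to $X_{12}=0$, $X_{22}=e^\pi X_{11}$ and $X\succeq0$. Assumptions (A1)–(A3) hold, with $S(P)=\{0\}$. At $X=\operatorname{diag}(x,e^\pi x)$ the two cosines cancel, and $F_\mu(X)=x-4\mu\log x-2\pi\mu$. The minimum is attained at $x=4\mu$, so

$$S_{11}(\mu)=\frac{2+\sin\log(4\mu)}{4},$$

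which has no limit as $\mu\to0$.

To exclude such oscillations we use the structure $\mathbb R_{\mathrm{an},\exp}$. A set or function is *definable* in it if it is described by a first-order formula involving real polynomials, inequalities, the exponential, and restrictions to compact cubes of functions analytic near those cubes. This structure is o-minimal [7]. Consequently, every definable function $(0,1]\to\mathbb R$ is monotone on some interval $(0,a)$ [14, Chapter 3].

**Theorem 3.3.** Let $f$ be analytic and let $\upsilon\in\mathcal L$ satisfy (3). Suppose that the restriction of $\upsilon'$ to each bounded interval $(0,R)$ is definable in $\mathbb R_{\mathrm{an},\exp}$. Then the primal-dual central path converges, as $\mu\to0$, to a point of $S(P)\times S(D)$.

*Proof.* For $\mu\in(0,1]$, Proposition 3.1 places $X(\mu)$ in a fixed compact cube $K$. The map $\nabla f$ is definable on $K$. The map $\nabla\Psi$ is definable on $K\cap\mathcal S^n_{++}$, as one sees by quantifying over the spectral decomposition. The path is characterized by $X(\mu)\in K\cap\mathcal F_P^0$ and (4), so its coordinates are definable. They are bounded and monotone near $0$, and thus converge. The limit is optimal by Proposition 3.1. □

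This covers the four kernels listed in [10]: $-\log s$, $1/s$, $s\log s-s$, and $-s^r/r$ with $0<r<1$. For central paths over general symmetric cones, see [11].

## 4. CAUCHY TRAJECTORIES

### 4.1. The Riemannian gradient flow

The set $\mathcal F_P^0$ is open in the affine space $\mathcal A^{-1}(b)$, and we give it the metric $(U,V)_X=\langle\nabla^2\Psi(X)U,V\rangle$. The Riemannian gradient $\operatorname{grad}f(X)$ is the unique element of $\operatorname{Ker}\mathcal A$ such that

$$(\operatorname{grad}f(X),V)_X=\langle\nabla f(X),V\rangle\qquad\text{for all }V\in\operatorname{Ker}\mathcal A .$$

In a basis of $\operatorname{Ker}\mathcal A$ this is a nonsingular linear system with $C^1$ coefficients, so $\operatorname{grad}f$ is a $C^1$ vector field.

The *Cauchy trajectory* from $Z^0\in\mathcal F_P^0$ is the solution of $Z'=-\operatorname{grad}f(Z)$ with $Z(0)=Z^0$. Thus $Z'\in\operatorname{Ker}\mathcal A$ and

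$$\langle\nabla^2\Psi(Z)Z',V\rangle=-\langle\nabla f(Z),V\rangle\qquad\text{for all }V\in\operatorname{Ker}\mathcal A. \tag{6}$$

The Cauchy–Lipschitz theorem provides a unique maximal solution $Z:[0,T_{\max})\to\mathcal F_P^0$. If $T_{\max}$ is finite, no compact subset of $\mathcal F_P^0$ contains its range.

### 4.2. Global existence and convergence of the values

We now prove [10, Theorem 4.2]. The extra conditions defining $\overline{\mathcal L}$ are not needed.

**Theorem 4.1.** Let $f$ be convex and $C^2$, assume (A1)–(A3), and let $\upsilon\in\mathcal L$. For every $Z^0\in\mathcal F_P^0$:

(i) $T_{\max}=+\infty$;

(ii) $t\mapsto f(Z(t))$ is nonincreasing;

(iii) $t\mapsto(Z'(t),Z'(t))_{Z(t)}$ is integrable on $[0,+\infty)$;

(iv) $f(Z(t))\to f^*$ as $t\to+\infty$.

*Proof.* Taking $V=Z'$ in (6) gives $\frac{d}{dt}f(Z)=-(Z',Z')_Z$. So on $[0,T_{\max})$ the function $f(Z)$ is nonincreasing, and the integral of $(Z',Z')_Z$ is at most $f(Z^0)-f^*$. By Lemma 2.1, $Z$ is bounded.

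Fix $Y\in\mathcal F_P^0$. Taking $V=Y-Z$ in (6) and using the convexity of $f$ gives

$$\frac{d}{dt}\ell_Z(Y)=\langle\nabla^2\Psi(Z)Z',Y-Z\rangle=\langle\nabla f(Z),Z-Y\rangle\ge f(Z)-f(Y). \tag{7}$$

Integrate over $[0,t]$. Since $f(Z)$ is nonincreasing, Lemma 2.2 yields

$$t\,[f(Z(t))-f(Y)]\le\ell_{Z(t)}(Y)-\ell_{Z^0}(Y)\le C-\varepsilon\|\nabla\Psi(Z(t))\|,$$

where $C=M-\ell_{Z^0}(Y)$. This is (1). In particular,

$$\varepsilon\|\nabla\Psi(Z(t))\|\le C+t\,[f(Y)-f^*]. \tag{8}$$

If $T_{\max}$ were finite, (8) and (2) would keep $\lambda_{\min}(Z)$ away from zero. The bounded curve $Z$ would then stay in a compact subset of $\mathcal F_P^0$, which is impossible. This proves (i), and with it (ii) and (iii).

Finally, (1) gives $f^*\le f(Z(t))\le f(Y)+C/t$ for $t>0$. Since $Y$ is arbitrary in $\mathcal F_P^0$, which is dense in $\mathcal F_P$, (iv) follows. □

**Remark 4.2.** Parts (i)–(iii) also hold for a nonconvex $f\in C^2$ if the set $\{X\in\mathcal F_P:f(X)\le f(Z^0)\}$ is bounded, as is known from [1, Theorem 4.1]. The proof above covers this case. The trajectory stays in that compact set, so $f(Z)$ is bounded below and $\langle\nabla f(Z),Z-Y\rangle\ge-\kappa$ for some constant $\kappa\ge0$. The equalities in (7) and Lemma 2.2 then give $\varepsilon\|\nabla\Psi(Z(t))\|\le C+\kappa t$, which replaces (8).

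We close with an example showing that the proof also measures how fast the boundary can be approached.

**Example 4.3.** By (2) and (8), each trajectory in Theorem 4.1 satisfies $-\upsilon'(\lambda_{\min}(Z(t)))\le c(1+t)$ for some $c>0$. For $\upsilon(s)=-\log s$ and $\upsilon(s)=s\log s-s$, this reads, respectively,

$$\lambda_{\min}(Z(t))\ge\frac{1}{c(1+t)}\qquad\text{and}\qquad\lambda_{\min}(Z(t))\ge e^{-c(1+t)} .$$

The linear order in (8) is attained for every $\upsilon\in\mathcal L$. Take $n=2$ and $f(X)=X_{11}$, with constraints $X_{12}=0$ and $X_{22}=1$. Then $Z=\operatorname{diag}(z,1)$, and (6) becomes $\upsilon''(z)z'=-1$. Hence $\upsilon'(z(t))=\upsilon'(z(0))-t$.
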